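# Multilayer Spectral Graph Clustering via Precision Aggregation: The Sharp Threshold for Arbitrary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multilayer graph are often too weak to reveal the clusters one at a time, and they need not resemble block models. This paper determines when a spectral method can combine such layers, and how. The layers are independent given the clusters. Their within-cluster and between-cluster edges may have arbitrary structure, subject to exchangeability, convergence of subgraph densities and a symmetry between clusters. We attach a number $\rho_\ell\in[0,1)$ to each layer and prove a phase transition at $\sum_\ell\rho_\ell=1$. Above it, a sum of inverse correlation matrices, one per layer, reveals the number of clusters and yields a partition correlated with them. Below it, no fixed polynomial in the available layer statistics has an informative outlier eigenvector. The main tool is a reliability theorem that needs no model of the individual layers: a strictly negative eigenvalue of the aggregate can only come from the clusters.

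## 1. Introduction

Multilayer graphs record several kinds of relations on one node set. One layer may consist of households, another of geographic neighbors, and a third of online contacts. Multilayer spectral graph clustering (SGC) merges the layers into one matrix and reads the common clusters from its eigenvectors. Chen and Hero [1, 2] studied convex combinations of graph Laplacians. They allowed arbitrary graphs inside the clusters, and asked how layers should be aggregated and when the result is reliable.

Sharp answers are now known for block models, where the critical value is of Kesten–Stigum type. Their proofs rely on conditionally independent edges, and so lose the generality that motivated [1]. This paper gives a sharp answer for layers of arbitrary shape, including cliques, lattices, and sparse or dense random graphs in any combination. A layer enters only through its *susceptibility* $\chi_\ell$, which measures the pairwise information it holds about the clusters. We show that the numbers $\rho_\ell=1-1/\chi_\ell$ add across layers, and that multilayer SGC becomes possible when their sum exceeds one. This critical value is attained by
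$$B=\sum_{\ell=1}^L C_\ell^{-1}-(L-1)I, \tag{1}$$
where $C_\ell$ is a correlation matrix computed from layer $\ell$ alone. We call (1) *precision aggregation*.

## 2. Related Work

Proposed aggregates include convex combinations [1, 2, 3], power means [4] and sums of squares [5]. The Kesten–Stigum threshold was attained for the stochastic block model (SBM) in [6, 7, 8], and for its labelled version in [9]. Thresholds for several SBM layers with Gaussian covariates appear in [10, 11], with computational evidence for multilayer SBMs in [12]. These are the closest earlier results. Each concerns a specified parametric model.

For Gaussian variables, (1) is the usual rule for fusing independent posteriors [13]. When each layer is a matching, it is the Bethe Hessian of [14], analyzed for the SBM in [15, 16]. Our critical value is the one suggested by linearizing belief propagation with each layer treated as one factor. Our definition of susceptibility follows the low-degree method [17].

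Theorem 1 extends Friedman's eigenvalue bound [18]. Earlier extensions treat polynomials in random permutations [19, 20], and randomly relabelled regular graphs are studied in [21]. For general permutation invariant matrices, [22, 23] describe the bulk of the spectrum but do not exclude outliers. Lemma 4 below is Male's traffic independence rule [22] with cluster labels added. The proof of Theorem 1 separates large and small entries, in the spirit of [24], and conditions on the history of an iteration, as in [25]. Its remaining ingredient is an amplification argument based on power iteration.

## 3. Multilayer Model with Arbitrary Layers

The $n$ nodes are divided into $K$ clusters of sizes $n_k$, where $n_k/n\to\pi_k>0$. Both $K$ and the number of layers $L$ are fixed. The layers are independent random objects, and the law of each is invariant under permutations that preserve every cluster. For example, one may take any $L$ weighted graphs and place the nodes of each at random within the clusters.

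Unlike [1], this model allows the between-cluster edges to be arbitrary too. It does require independent layers, so correlated layers must be grouped into one.

A *statistic* of a layer is an $n\times n$ real matrix computed from that layer, with operator norm bounded uniformly in $n$. The rule computing it must commute with relabelling and may not use the clusters.

Given statistics $M_1,\dots,M_r$ and a partition of $\{0,\dots,r\}$, their *walk product* is the matrix with $(u,v)$ entry
$$\sum M_1(v_0,v_1)\cdots M_r(v_{r-1},v_r).$$
The sum runs over sequences with $v_0=u$ and $v_r=v$ in which $v_i=v_j$ exactly when $i,j$ lie in the same part. Summing over partitions gives the ordinary product, and $r=1$ gives the diagonal and off-diagonal parts. Walk products have bounded norm. Indeed, Möbius inversion reduces to sums in which only equalities are imposed, and each such sum is an average of $D_0M_1D_1\cdots M_rD_r$ over diagonal sign matrices.

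For each layer we fix a *dictionary* $\mathcal A_\ell$: a linear space of statistics that contains $I$ and is closed under transposition and walk products. The joint dictionary $\mathcal A$ is spanned by walk products with factors from any of the $\mathcal A_\ell$. It contains every polynomial in these statistics.

Let $\Gamma$ be a finite directed multigraph, with loops allowed, whose edges are labelled by statistics and whose vertices are labelled by clusters. Let $\operatorname{inj}(\Gamma)$ be the sum of the product of the corresponding matrix entries, over injective maps sending each vertex into its cluster. Theorem 2 uses two assumptions. Theorem 1 uses neither.

**(A1) Stable densities.** For each connected $\Gamma$ labelled from a single $\mathcal A_\ell$, $\operatorname{inj}(\Gamma)/n$ converges in probability to a constant $t(\Gamma)$.

In particular, $\tau(M)=\lim\operatorname{tr}(M)/n$ and $\bar M_{jk}=\lim \mathbf 1_j^TM\mathbf 1_k/n_j$ exist, where $\mathbf 1_k$ indicates cluster $k$. A *contrast* is a vector $\phi\in\mathbb R^K$ with $\sum\pi_k\phi_k=0$ and $\sum\pi_k\phi_k^2=1$. We also regard it as a cluster-wise constant vector in $\mathbb R^n$.

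**(A2) Block-wise identical layers.** For each $M\in\mathcal A_\ell$ there is a scalar $m(M)$ with $\bar M\phi=m(M)\phi$ for all contrasts $\phi$.

For $K=2$, this says only that no vector $M\mathbf 1$ computed from one layer is already correlated with the clusters. For any $K$, it holds when the limiting densities are symmetric in the cluster names. It implies
$$m(M)=\lim \phi^TM\phi/n,\qquad \bar D=\tau(D)I\ \text{ for diagonal }D. \tag{2}$$

## 4. Multilayer Spectral Graph Clustering via Precision Aggregation

### 4.1 Notation and formulation

Let $U\subset\mathbb R^n$ be the space of cluster-wise constant vectors, and let $\Pi_U$ be its orthogonal projector. A *correlation matrix* is positive semidefinite with unit diagonal. "With high probability" means with probability tending to one.

Write $\|M\|_\tau^2=\tau(M^TM)$. The susceptibility of layer $\ell$ is
$$\chi_\ell=\sup_{M\in\mathcal A_\ell}\{2m(M)-\|M\|_\tau^2\}\ \ge 1. \tag{3}$$
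Equivalently, it is the least constant for which $m(M)^2\le\chi_\ell\|M\|_\tau^2$ on $\mathcal A_\ell$. Set $s_\ell=\chi_\ell-1$ and $\rho_\ell=1-1/\chi_\ell$.

The algorithm computes one correlation matrix per layer, forms $B$ by (1), and returns the negative eigenspace of $B$ compressed to $\mathbf 1^\perp$.

### 4.2 Reliability under arbitrary layers

**Theorem 1 (no spurious eigenvalues).** *Let $K\ge1$ and fix $\kappa\ge1$. For each $\ell$, let the statistic $C_\ell$ of layer $\ell$ be a correlation matrix with $\kappa^{-1}I\preceq C_\ell\preceq\kappa I$. Then for every $\alpha>0$, with high probability,*
$$x^TBx\ge-\alpha\|x\|^2\qquad\text{for all }x\in U^\perp.$$

Theorem 1 holds even if the $C_\ell$ come from a wrong model, so it supplies a certificate that can be checked on the data. Suppose a unit vector $e$ has $e^TBe\le-c$. Comparing $e$ with its projection on $U^\perp$ gives
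$$\|\Pi_Ue\|\ge \frac{c}{2\|B\|}-o(1). \tag{4}$$
Any fixed finite list of candidate matrices can be screened in this way.

The constant $L-1$ in (1) cannot be increased. Take $K=1$, let the layers be $L\ge3$ perfect matchings $S_\ell$, and put $C_\ell=I+S_\ell/\sqrt{L-1}$. Theorem 1 then becomes the sharp bound $2\sqrt{L-1}+o(1)$ on the second eigenvalue of $\sum_\ell S_\ell$.

### 4.3 Phase transition under block-wise identical layers

**Theorem 2 (phase transition).** *Assume $K\ge2$, (A1), (A2), and $\chi_\ell<\infty$ for all $\ell$. Let $\rho=\sum_\ell\rho_\ell$.*

*(a) The limits $m(A)$ and $\|A\|_\tau$ exist for all $A\in\mathcal A$. The susceptibility $\chi$ of $\mathcal A$, defined as in (3), satisfies*
$$1-1/\chi=\min\{\rho,1\}.$$

*(b) If $\rho>1$, there are correlation matrices $C_\ell=I+X_\ell\in\mathcal A_\ell$ with bounded inverses such that*
$$\sum_\ell\frac{m_\ell}{1+m_\ell}>1>\sum_\ell\frac{q_\ell}{1+q_\ell},\qquad m_\ell=m(X_\ell),\quad q_\ell=\|X_\ell\|_\tau^2. \tag{5}$$
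*For any such matrices there is $c>0$ for which the following hold with high probability.*

- *(b-1) On $\mathbf 1^\perp$, $B$ has $K-1$ eigenvalues below $-c$, and all its other eigenvalues are at least $-o(1)$.*
- *(b-2) Every unit vector $e$ in the span of those $K-1$ eigenvectors has $\|\Pi_Ue\|\ge c$.*

*(c) If $\rho<1$, let $H$ be any symmetric matrix given by a fixed polynomial in statistics from the dictionaries. Let $\mu$ be its limiting eigenvalue distribution, and let $E_J$ be its spectral projector on a fixed closed set $J$. Then for every contrast $\phi$, in probability,*
$$\frac{\|E_J\phi\|^2}{n}\le\sqrt{\frac{\mu(J)}{1-\rho}}+o(1).$$

Theorem 2(a) is an addition law. The contribution of a layer is one number, which does not depend on the other layers.

Theorem 2(b) describes the reliable regime. The spectrum determines $K$, and one eigenvector $e$ gives a partition better than chance. Clip the entries of $\sqrt n\,e$ to $[-b,b]$, obtaining $\tilde e$, and select node $v$ independently with probability $(1+\tilde e_v/b)/2$. Clipping changes inner products with contrasts by $O(n/b)$. For a large constant $b$, the selected fractions of some two clusters therefore differ by a positive constant.

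Theorem 2(c) describes the unreliable regime. Eigenvectors whose eigenvalues stay away from the support of $\mu$ are asymptotically orthogonal to all contrasts. By subdividing $J$, so is every single eigenvector whose eigenvalue lies in a fixed closed set without atoms of $\mu$. Its cluster centroids thus coincide asymptotically, which is the notion of failure used in [1]. Part (c) covers every choice of layer weights, as well as powers and products of layers.

The proofs of both theorems are in the supplementary material below.

## 5. Examples

### 5.1 Phase transitions determined by layer structure

Suppose a sparse layer converges locally in probability, together with its cluster labels, to a random graph with root $o$. Suppose the law of the limit is symmetric in the cluster names. Take as dictionary all finite-range local statistics with bounded absolute row and column sums. Local convergence gives (A1), and symmetry gives (A2). Put
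$$\gamma(u,v)=\frac{K\,\mathbb P(u,v\text{ share a cluster}\mid\text{unlabelled limit graph})-1}{K-1}.$$
Then $m(M)=\mathbb E\sum_vM(o,v)\gamma(o,v)$ and $\|M\|_\tau^2=\mathbb E\sum_vM(o,v)^2$. Local statistics are dense for this norm, so
$$\chi_\ell=\mathbb E\sum_v\gamma(o,v)^2.$$
In the table, $\theta$ is the value of $\gamma$ on an edge.

| Layer | $\rho_\ell$ |
|---|---|
| SBM of mean degree $d$, with $d\theta^2<1$ | $d\theta^2$ |
| Disjoint cliques of size $r$ | $(r-1)\theta^2/(1+(r-1)\theta^2)$ |
| Ring with Markov labels | $2\theta^2/(1+\theta^2)$ |
| Lattice with high-temperature Ising labels $\sigma$ | $1-1/\sum_x(\mathbb E\sigma_0\sigma_x)^2$ |

For instance, take a ring and a layer of triangles, both with $\theta=1/2$, and an SBM with $d\theta^2=0.3$. Then $\rho=0.4+1/3+0.3>1$, while every pair of these layers lies in the unreliable regime.

Dense layers are covered as well. Take two equal clusters and independent edges with probabilities $p\pm\lambda\sqrt{p(1-p)/n}$, where $p$ is fixed and $0\le\lambda<1$. Use the dictionary generated by the centered adjacency matrix divided by $\sqrt{np(1-p)}$, set to zero in the rare event that its norm exceeds 4. By the usual moment count, only trees with single or double edges have nonzero density. Hence $m(A)=\sum_j\lambda^j\tau(AN_j)$, where the matrices $N_j$ of self-avoiding walks of length $j$ are orthonormal. This gives $\rho_\ell=\lambda^2$.

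### 5.2 Optimal layer weights

Suppose layer $\ell$ consists of cliques of size $r_\ell$, with $\theta_\ell>0$, and that $\rho>1$. Let $t_0$ solve $\sum_\ell t_0s_\ell/(1+t_0s_\ell)=1$, and choose $t\in(t_0,\sqrt{t_0})$. Taking $X_\ell$ to be $t\theta_\ell$ times the adjacency matrix satisfies (5). Up to a shift and a scale, $B$ is then the convex combination of Laplacians with weights
$$w_\ell\propto\frac{t\theta_\ell}{(1-t\theta_\ell)(1+(r_\ell-1)t\theta_\ell)}.$$
For these layers, the algorithm of [1] with these weights attains the critical value.

## 6. Conclusion

Independent layers of arbitrary shape contribute additively to spectral detectability, and precision aggregation attains the resulting threshold. The converse concerns spectral methods only. An information-theoretic converse is false in this generality, since exhaustive search beats the Kesten–Stigum threshold in some block models [26]. The critical case $\rho=1$, and the threshold for layers that violate (A2), are not treated here.

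## Supplementary Material

### S.1 Proof of Theorem 1

Relabel the layers by independent uniform cluster-preserving permutations $P_\ell$. This does not change their joint law. After conditioning on the original layers, we may assume $C_\ell=P_\ell C_\ell^\circ P_\ell^T$ with $C_\ell^\circ$ deterministic. All bounds will be uniform in the $C_\ell^\circ$.

Put $X_\ell=C_\ell-I$ and $\beta=L\kappa$. Then $X_\ell$ has zero diagonal, $\|X_\ell\|\le\kappa$ and $\|B\|\le\beta$. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ depend only on $L$, $\kappa$ and the $\pi_k$. Since $x^TC^{-1}x\ge2x^Ty-y^TCy$, any vectors $y_1,\dots,y_L$ give
$$x^TBx\ge\sum_\ell\left(2x^Ty_\ell-\|y_\ell\|^2-y_\ell^TX_\ell y_\ell\right)-(L-1)\|x\|^2. \tag{6}$$

We first construct suitable $y_\ell$ for the output of $k$ steps of power iteration. We then show that a negative eigenvalue would make this construction fail too often.

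Fix $\varepsilon\in(0,1)$, and call the powers of $1+\varepsilon$ *levels*.

**Lemma 1 (large entries).** *For every sufficiently large constant $b_0$, depending on $\varepsilon$, the following event $\mathcal E$ has high probability. Whenever $\|z\|^2\le n$ and all nonzero $|z_v|$ are levels of size at least $b_0$, there are restrictions $z_1,\dots,z_L$ of $z$ to subsets of its coordinates with*
$$|z_\ell^TX_\ell z_\ell|\le2\varepsilon n,\qquad \sum_\ell\|z_\ell\|^2\ge(L-1)\|z\|^2-2\varepsilon n.$$

*Proof.* A *list* is such a vector $z$ together with an ordering of its support by nonincreasing modulus. Layer $\ell$ scans the list, starting from $y=0$. It *rejects* node $v$ if $|(X_\ell y)_v|>\varepsilon|z_v|$, and otherwise sets $y_v=z_v$. Let $z_\ell$ be the final $y$. Since $X_\ell$ has zero diagonal, $|z_\ell^TX_\ell z_\ell|\le2\varepsilon n$. Let $r_v$ be the number of layers that reject $v$.

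Fix a list and expose the positions $P_\ell^{-1}v$ in order. The list has at most $n/b_0^2$ nodes, so each position is uniform over at least half of a cluster. At most $\kappa^2n/(\varepsilon^2z_v^2)$ positions cause rejection. The conditional probability of rejection is therefore at most $c_1/z_v^2$, where $c_1$ depends on $\varepsilon$ but not on $b_0$. By independence of the layers,
$$\mathbb E\prod_{v\in\operatorname{supp}z}|z_v|^{2r_v}\le(1+c_1)^{L|\operatorname{supp}z|}.$$

For a level $a\in[b_0,\sqrt n]$ define
$$Z_a=\sum\frac{\prod_v|z_v|^{2(r_v-1-\varepsilon)}}{\prod_{a'}\nu_{a'}!}.$$
The sum runs over nonempty lists with all moduli at least $a$, and $\nu_{a'}$ counts the entries of modulus $a'$. At most $\prod_{a'}(2n)^{\nu_{a'}}$ lists have given counts. Summing over the counts gives
$$\mathbb EZ_a\le\exp(c_2na^{-2-2\varepsilon})-1,$$
with $c_2$ independent of $b_0$.

Put $T_a=na^{-2-\varepsilon}$, and take $b_0$ so large that $c_2b_0^{-\varepsilon}\le1/2$. Markov's inequality gives
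$$\mathbb P(Z_a\ge e^{T_a})\le c_2a^{-\varepsilon}T_ae^{-T_a/2}.$$
There are $O_\varepsilon(\log n)$ levels. Those with $a\le n^{1/4}$ have $T_a\ge n^{1/4}$, and the others have $a^{-\varepsilon}\le n^{-\varepsilon/4}$. So with high probability $Z_a<e^{T_a}$ for all $a$.

On this event, take any $z$, order each level uniformly at random, and let $\bar r_v$ be the mean of $r_v$. Rejections depend only on the preceding part of the list, so Jensen's inequality gives
$$\sum_{v:|z_v|\ge a}(\bar r_v-1-\varepsilon)\log z_v^2\le T_a\qquad\text{for every level }a\in[b_0,\sqrt n].$$
The function $g(a)=a^2/\log a^2$ is increasing and at most $a^2$ on this range. Multiply each inequality by the increment of $g$ from the preceding level, using $g$ itself at the lowest level, and add. This yields
$$\sum_v(\bar r_v-1-\varepsilon)z_v^2\le\sum_aa^2T_a=n\sum_aa^{-\varepsilon}\le\varepsilon n$$
for large $b_0$. Some ordering therefore has $\sum_v r_vz_v^2\le\|z\|^2+2\varepsilon n$. Since $\sum_\ell\|z_\ell\|^2=\sum_v(L-r_v)z_v^2$, the lemma follows. ∎

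**Rounded power iteration.** Let $Q=I-\Pi_U$ and $T=I-QBQ/\beta$, so that $0\preceq T\preceq2I$. Fix an integer $k\ge2$ and a precision $\zeta>0$.

The first *message* is a uniform vector $\xi\in\{\pm1\}^n$, independent of the layers. It has no author. Put $u_0=Q\xi$. For $j=0,\dots,k-1$, each layer $\ell$ in turn authors a message $g_{j\ell}$, which is $C_\ell^{-1}u_j$ rounded entrywise to $\zeta\mathbb Z$. Then set
$$u_{j+1}=u_j-\beta^{-1}Q\Big(\sum_\ell g_{j\ell}-(L-1)u_j\Big).$$
There are $r=kL+1$ messages, and $\|u_k-T^kQ\xi\|\le2^k\zeta\sqrt n$.

Two nodes lie in the same *$t$-cell* if they share a cluster and agree in the first $t$ messages. Let $W_t$ be the space of vectors constant on $t$-cells. Then $W_0=U$ and $u_k\in W_r\cap U^\perp$.

Each message has norm $O_{k,\zeta}(\sqrt n)$. Hence $O_{k,\zeta}(n/R^2)$ nodes have a message entry of modulus above $R$, and the other nodes form $O_{k,\zeta}(R^r)$ cells. Taking $R=n^{1/(r+2)}$ bounds the number of cells by a deterministic $N=o(n/\log n)$.

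**Lemma 2 (bounded entries).** *There are $c,\gamma_0>0$, independent of $k$ and $\zeta$, such that for fixed $\gamma\le\gamma_0$ and large $n$ the following holds with probability at least $1-e^{-c\gamma^2n}$. For each $t$ and each layer $\ell$ that is not the author of message $t$,*
$$|d^TX_\ell d|+|d^TX_\ell f|+|d^TX_\ell z|=O(\gamma n).$$
*This holds for all $d\in W_t\cap W_{t-1}^\perp$ and $f\in W_{t-1}$ with entries in $[-1,1]$, and all $z$ with $\|z\|^2\le n$ and $|\operatorname{supp}z|\le\gamma^3n$.*

*Proof.* Fix $t$ and $\ell$. Condition on $P_\ell$ and the first $t-1$ messages. Let $G$ be the group of permutations preserving each $(t-1)$-cell.

Composing the author's permutation with an element of $G$ leaves all earlier messages unchanged. This follows by induction, because their inputs and outputs lie in $W_{t-1}$. The same operation permutes message $t$. So, after conditioning also on its $G$-orbit, message $t$ is uniform on that orbit. This holds for $t=1$ as well.

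Now let each node instead draw its new symbol independently from the empirical distribution of its $(t-1)$-cell. The prescribed counts are the most likely ones, so they occur with probability at least $(n+1)^{-N}=e^{-o(n)}$. Given these counts, the law is uniform on the orbit. It thus suffices to bound probabilities under independent sampling.

Specify $d$ by its value for each old cell and new symbol. Under independent sampling its entries are independent, centered and bounded by one. The Hanson–Wright inequality [27] states that, for such $d$ and a matrix $X$ with zero diagonal,
$$\mathbb P(|d^TXd|>h)\le2\exp\left(-c\min\{h^2/\|X\|_F^2,\ h/\|X\|\}\right).$$
Apply it to the first form, and Hoeffding's inequality to the other two. For fixed $(d,f,z)$, all three are at most $\gamma n$ except with probability $6e^{-c\gamma^2n}$.

Take $\gamma$-nets in the supremum norm for $d$ and $f$, and a Euclidean $\gamma\sqrt n$-net for $z$. Together they have $\exp(o(n)+O(\gamma^3\log(1/\gamma))n)$ points, and passing to the nets changes the forms by $O(\gamma n)$. A union bound over the nets, $t$ and $\ell$ completes the proof, after decreasing $c$. ∎

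**Lemma 3.** *Fix a sufficiently large $b_0=b_0(\varepsilon)$. There are $D=D(\varepsilon)$, independent of $k$ and $\zeta$, and an event $\mathcal F$ with $\mathbb P(\mathcal F^c)\le\exp(-n/k^D)$ for large $n$, such that on $\mathcal E\cap\mathcal F$,*
$$u^TBu\ge-O(\varepsilon)\|u\|^2\qquad\text{for all }u\in W_r\cap U^\perp.$$

*Proof.* For $0\le j<\lceil\varepsilon^{-2}\rceil$ define $\gamma^{(j)}=\varepsilon/(rb_j)^2$ and $b_{j+1}=(\gamma^{(j)})^{-3/2}$. Let $\mathcal F$ be the event of Lemma 2 for all these values of $\gamma$. Each $1/\gamma^{(j)}$ is at most a power of $k$ whose exponent does not depend on $k$ or $\zeta$. This gives the probability bound.

Let $\|u\|^2=n$. For some $j$, the entries with modulus in $(b_j,b_{j+1}]$ have squared norm at most $\varepsilon^2n$. Write $b=b_j$ and $\gamma=\gamma^{(j)}$. Let $x\in W_r$ keep the entries of $u$ with modulus at most $b$. Let $z$ keep those with modulus above $b_{j+1}$, rounded toward zero to a level. Then
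$$\|u-x-z\|\le2\varepsilon\sqrt n,\qquad|\operatorname{supp}z|\le\gamma^3n.$$
Also $\|\Pi_Ux\|=\|\Pi_U(u-x)\|\le\varepsilon\sqrt n$, because $u-x$ has at most $n/b_0^2$ nonzero entries.

Let $d_t$ be the projection of $x$ on $W_t\cap W_{t-1}^\perp$. It is a difference of cell averages, so $\|d_t\|_\infty\le2b$. Let $x_\ell$ be the sum of the $d_t$ over messages not authored by $\ell$. Each message has at most one author, so orthogonality gives
$$x^Tx_\ell=\|x_\ell\|^2,\qquad\sum_\ell\|x_\ell\|^2\ge(L-1)(\|x\|^2-\varepsilon^2n).$$

Take $z_\ell$ from Lemma 1. Expanding in the $d_t$ and applying Lemma 2, with the earlier increment in the role of $f$, gives
$$|x_\ell^TX_\ell x_\ell|+|x_\ell^TX_\ell z_\ell|=O(r^2b^2\gamma n)=O(\varepsilon n).$$
The vectors $x$ and $z$ have disjoint supports. Moreover, $|x_\ell^Tz|$ and $|x_\ell^Tz_\ell|$ are at most $2rb\|z\|_1\le2rb\gamma^{3/2}n\le2\varepsilon n$. Apply (6) to $x+z$ with $y_\ell=x_\ell+z_\ell$. This gives $(x+z)^TB(x+z)\ge-O(\varepsilon n)$, and the same bound follows for $u$. ∎

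**Completion of the proof.** Choose $\varepsilon$ so that the $O(\varepsilon)$ terms in Lemma 3 and in the next paragraph are less than $\alpha/4$. Let $\mathcal B$ be the event that $\mathcal E$ holds and $QBQ$ has an eigenvalue below $-\alpha$. It does not depend on $\xi$. On $\mathcal B$, take a corresponding eigenvector $e\in U^\perp$ with $\|e\|^2=n$.

Write $e=e'+e''$, where $e''$ keeps the entries of modulus above $2b_0$. Rounding $e''$ and applying Lemma 1 and (6) gives $e''^TBe''\ge-O(\varepsilon)n$. Hence
$$-\alpha n>e^TBe\ge-\alpha n/4-2\beta\|e'\|\sqrt n.$$
It follows that $\|e\|_1\ge\|e'\|^2/(2b_0)\ge c_3n$, where $c_3>0$ does not depend on $k$.

Put $\lambda=1+\alpha/(2\beta)$ and
$$\theta=\frac2{c_3}\left(\frac{\lambda}{1+\alpha/\beta}\right)^k.$$
Since $\theta$ decays exponentially in $k$, we can fix $k$ with $\theta^2<k^{-D}/2$.

Consider the product law on $\xi$ with means $\theta\operatorname{sign}(e_v)$. Under it, $\xi^Te\ge\theta c_3n/2$ has probability at least $1/2$ for large $n$, by Chebyshev's inequality. Its density with respect to the uniform law has second moment at most $(1+\theta^2)^n$. By Cauchy–Schwarz, the same event has probability at least $e^{-\theta^2n}/4$ for uniform $\xi$.

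On that event, $u=T^kQ\xi$ satisfies $\|u\|\ge e^Tu/\sqrt n\ge\lambda^k\sqrt n$. The sequence $\omega_j=(Q\xi)^TT^jQ\xi$ is log-convex and $\omega_0\le n$. Therefore
$$\frac{u^TTu}{\|u\|^2}=\frac{\omega_{2k+1}}{\omega_{2k}}\ge\left(\frac{\omega_{2k}}{\omega_0}\right)^{1/(2k)}\ge\lambda.$$
Thus $u^TBu\le-\alpha\|u\|^2/2$. For a small enough constant $\zeta$, this gives $u_k\ne0$ and $u_k^TBu_k\le-\alpha\|u_k\|^2/4$. By Lemma 3, $\mathcal F$ fails. We conclude that
$$\tfrac14e^{-\theta^2n}\,\mathbb P(\mathcal B)\le\exp(-n/k^D).$$
So $\mathbb P(\mathcal B)\to0$. Since $\mathbb P(\mathcal E)\to1$, Theorem 1 follows. ∎

### S.2 Joint densities of the layers

Let the edges of $\Gamma$ carry statistics from several layers. A *block* is a connected component of the edges belonging to one layer. The *incidence graph* joins each block to its vertices. Let $\deg(v)$ be the number of blocks containing $v$, and let $k(v)$ be its cluster label.

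**Lemma 4 (tree rule).** *For connected $\Gamma$, $\operatorname{inj}(\Gamma)/n$ converges in probability. The limit is zero unless the incidence graph is a tree, in which case it is*
$$\prod_v\pi_{k(v)}^{1-\deg(v)}\prod_{\text{blocks }b}t(b).$$

*Proof.* Relabel and condition as in S.1, and allow $\Gamma$ to be disconnected. Let $\Gamma_\ell$ be the subgraph formed by the edges of layer $\ell$. Let $[\Gamma]\sim\prod_v\pi_{k(v)}n$ be the number of admissible injections. The conditional mean of $\operatorname{inj}(\Gamma)$ is
$$[\Gamma]\prod_\ell\frac{\operatorname{inj}(\Gamma_\ell)}{[\Gamma_\ell]}.$$

Suppose $\Gamma_\ell$ has $j$ blocks. The product of their injective sums equals $\operatorname{inj}(\Gamma_\ell)$ plus injective sums of graphs with fewer components. By induction and (A1), $\operatorname{inj}(\Gamma_\ell)=n^j(\prod_b t(b)+o(1))$ in probability.

The total power of $n$ is therefore the number of vertices plus the number of blocks minus the number of incidences. This is at most the number of components of $\Gamma$, with equality exactly when the incidence graph is a forest. This identifies the limit of the conditional mean. Applying the same count to two copies of $\Gamma$, disjoint or overlapping, shows that the conditional variance is $o(n^2)$. ∎

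A *word* is a sequence $w=(\ell_1,\dots,\ell_j)$ with consecutive letters distinct. For $x_\ell\ge0$, summing over all words, including the empty one, gives
$$\sum_w\prod_ix_{\ell_i}=\Big(1-\sum_\ell\frac{x_\ell}{1+x_\ell}\Big)^{-1} \tag{7}$$
when the bracket is positive, and $\infty$ otherwise. To see this, expand the geometric series and merge runs of equal letters.

### S.3 Proof of Theorem 2

**Proof of (a).** The limits exist by Lemma 4. Let $A$ be a walk product, and let $\Gamma$ be the graph traced by its walk, from $o$ to $o'$. If the incidence graph is not a tree, then $m(A)=0$.

Suppose it is a tree. Let $b_1,\dots,b_j$ be the blocks on the path from $o$ to $o'$, and let $w=(\ell_1,\dots,\ell_j)$ list their layers. When the walk leaves a block, it can return only through the same vertex. So the edges of each block $b$ themselves form a walk, and define a walk product $g_b$ in that layer's dictionary. For a block off the path, $g_b$ is diagonal. For a block on the path, it has zero diagonal.

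Sum Lemma 4 over cluster labels, starting at the leaves. By (2), a block off the path contributes $\tau(g_b)$, whatever the label at its point of attachment. Let $h$ be the product of these factors. The path contributes $\phi^T\operatorname{diag}(\pi)\bar g_{b_1}\cdots\bar g_{b_j}\phi$. By (A2),
$$m(A)=h\prod_im(g_{b_i}). \tag{8}$$

Now take any $X_\ell\in\mathcal A_\ell$ with zero diagonal, and let $X_{w'}$ be their product along a word $w'$. Expanding $\tau(AX_{w'}^T)$ adds to $\Gamma$ a second walk from $o$ to $o'$. It has no loops and changes layer at every step, so it never backtracks in the enlarged incidence graph.

If that graph is a tree, the second walk is its path from $o$ to $o'$. The original walk must visit every vertex of this path and join consecutive ones within their block. So the added edges create no new vertices and merge no blocks. The term therefore vanishes unless the incidence graph of $\Gamma$ is a tree and $w'=w$. In that case, summing labels from $o'$ backward and using (2) gives
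$$\tau(AX_w^T)=h\prod_i\tau(g_{b_i}X_{\ell_i}^T). \tag{9}$$
In particular, the $X_w$ are orthogonal, and
$$m(X_w)=\prod_im(X_{\ell_i}),\qquad\|X_w\|_\tau^2=\prod_i\|X_{\ell_i}\|_\tau^2. \tag{10}$$

By (2), the diagonal and off-diagonal parts of $M$ contribute separately to (3), and the best diagonal is $I$. Thus $s_\ell$ is the least constant with $m(X)^2\le s_\ell\|X\|_\tau^2$ for all $X\in\mathcal A_\ell$ with zero diagonal.

A general $A\in\mathcal A$ involves finitely many path blocks. On the span of those from layer $\ell$, represent $m$ as $m(g)=\tau(gX_\ell^T)$, with $X_\ell$ in that span and $\|X_\ell\|_\tau^2\le s_\ell$. Put $N=\sum_{|w|\le R}X_w$. For large $R$, (8) and (9) give $m(A)=\tau(AN^T)$. If $\rho<1$, Cauchy–Schwarz, (10) and (7) give
$$m(A)^2\le\|A\|_\tau^2/(1-\rho). \tag{11}$$

Conversely, choose $X_\ell$ with $m(X_\ell)=\|X_\ell\|_\tau^2$ arbitrarily close to $s_\ell$. By (10),
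$$2m(N)-\|N\|_\tau^2=\sum_{|w|\le R}\prod_im(X_{\ell_i}).$$
By (7), this approaches $1/(1-\rho)$ if $\rho<1$, and is unbounded otherwise. ∎

**Proof of (b).** *Choice of the matrices.* Fix a layer and write $F(M)=2m(M)-\|M\|_\tau^2$. Work first in the closure of $\mathcal A_\ell$ under operator norm approximation, uniformly in $n$. The functionals $m$ and $\tau$ extend to this closure, and it is closed under continuous functions of symmetric matrices.

Take $M_j$ with $F(M_j)\to\chi_\ell$. Symmetrizing and taking the positive part do not decrease $F$, so assume $M_j\succeq0$. The parallelogram identity shows that $(M_j)$ is Cauchy in $\|\cdot\|_\tau$. Replacing its diagonal $D_j$ by $I$ raises $F$ by $\|D_j-I\|_\tau^2$, so $\|D_j-I\|_\tau\to0$.

Let $E_j=\max(D_j,I)^{-1/2}$. For any $i$,
$$\|E_jM_jE_j-M_j\|_\tau\le2\|M_j-M_i\|_\tau+2\|M_i\|\,\|E_j-I\|_\tau.$$
Letting $j\to\infty$ and then $i\to\infty$ shows that the left side tends to zero. Raising the diagonal of $E_jM_jE_j$ to one produces a correlation matrix $I+Y_j$ at distance $o(1)$ from $M_j$. Since $\chi_\ell<\infty$, $m$ is continuous in $\|\cdot\|_\tau$, and so $F(Y_j)\to s_\ell$. Together with $m(Y_j)^2\le s_\ell\|Y_j\|_\tau^2$, this forces $m(Y_j)\to s_\ell$ and $\|Y_j\|_\tau^2\to s_\ell$.

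Since $\rho>1$, there is $t_0\in(0,1)$ with $\sum_\ell t_0s_\ell/(1+t_0s_\ell)=1$. Fix $t\in(t_0,\sqrt{t_0})$. For large $j$, approximate $tY_j$ in operator norm by a symmetric $X_\ell\in\mathcal A_\ell$ with zero diagonal. Then $I+X_\ell\succeq(1-t)I/2$, and $(m_\ell,q_\ell)$ is as close as desired to $(ts_\ell,t^2s_\ell)$. This gives (5).

*Negative directions.* Now take any matrices as in (b) that satisfy (5), and put $a=\sum_\ell m_\ell/(1+m_\ell)>1$. For a contrast $\phi$ and a nonempty word $w=(\ell_1,\dots,\ell_j)$, define
$$h_\ell=\frac{X_\ell\phi-m_\ell\phi}{1+m_\ell},\qquad f_w=X_{\ell_1}\cdots X_{\ell_{j-1}}h_{\ell_j}.$$
We claim that, in probability, for $w\ne w'$,
$$\frac{\mathbf 1_k^Tf_w}n\to0,\qquad\frac{f_w^Tf_{w'}}n\to0,\qquad\frac{\|f_w\|^2}n\to q_{\ell_1}\cdots q_{\ell_{j-1}}\lim\frac{\|h_{\ell_j}\|^2}n. \tag{12}$$

Regard $h_\ell$ as a loop in layer $\ell$. Expanding its definition shows that densities involving such loops converge, so the proof of Lemma 4 applies. By (A2), a block consisting of one such loop has density zero. This proves the first limit.

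The product $f_w^Tf_{w'}$ consists of two nonbacktracking paths from a common root, each ending in a loop. Assume $|w|\ge|w'|$. For a nonzero contribution, the loop of $w$ must share its block, so the other path must reach its vertex. In a tree this forces equal lengths, identical paths and the same final letter. Thus $w=w'$. Summing labels from the root, each doubled edge of layer $\ell$ contributes $q_\ell$, by (2). This proves (12).

Fix $R$ and set
$$x=\phi+\sum_{1\le|w|\le R}f_w,\qquad y_\ell=\frac\phi{1+m_\ell}+\sum_{1\le|w|\le R,\ \ell_1\ne\ell}f_w.$$
Direct expansion gives
$$C_\ell y_\ell=x+\sum_{|w|=R+1,\ \ell_1=\ell}f_w,\qquad\sum_\ell y_\ell-(L-1)x=(1-a)\phi.$$
By (5), (7) and (12), $\lim\|x\|^2/n$ is bounded uniformly in $R$. For the same reason, the limiting squared norm of the sum over $|w|=R+1$, divided by $n$, tends to zero as $R\to\infty$. The $C_\ell^{-1}$ are bounded and $\phi^Tx/n\to1$. So for a large fixed $R$, with high probability,
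$$x^TBx\le-(a-1)n/2.$$

The vector $x$ is linear in $\phi$, and the contrasts span a space of dimension $K-1$. The estimates therefore hold uniformly in $\phi$. Since $\mathbf 1^Tx=o(n)$, projecting on $\mathbf 1^\perp$ gives a subspace of dimension $K-1$ on which $B$ is below a negative constant.

On the other hand, $U^\perp$ has codimension $K-1$ in $\mathbf 1^\perp$. Theorem 1 and the Courant–Fischer theorem bound the $K$-th smallest eigenvalue below by $-o(1)$. This proves (b-1). Statement (b-2) follows from (4), after decreasing $c$. ∎

**Proof of (c).** The matrix $H$ has bounded norm and its powers lie in $\mathcal A$. So its eigenvalue distribution converges weakly in probability to some $\mu$, and its spectral measure at $\phi/\sqrt n$ converges to some $\nu$. For every polynomial $p$, (11) gives
$$\Big(\int p\,d\nu\Big)^2\le\frac1{1-\rho}\int p^2\,d\mu.$$
The inequality extends to continuous functions, and then by decreasing approximation to the indicator of $J$. Since $J$ is closed, weak convergence gives $\|E_J\phi\|^2/n\le\nu(J)+o(1)$. ∎
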